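# NO-GAP P-th ORDER OPTIMALITY CONDITIONS FOR DEGENERATE CONSTRAINED OPTIMIZATION PROBLEMS WITHOUT REGULARITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dimensional problems with finitely many inequality and equality constraints. The objective is of class $C^{q+1}$ and the constraints are of class $C^{p+1}$, $1\le q\le p$. We prove a necessary and a sufficient optimality condition of $p$-factor Fritz John type that differ only in the strictness of one inequality. Neither requires a constraint qualification or a special form of degeneracy. This removes both structural hypotheses from the $p$-th order conditions of Brezhneva and Tret'yakov. For inequality constrained problems, the two conditions are the best possible in terms of the Taylor polynomials of the data in two cases: for all problems when $p\le2$, and for completely degenerate constraints when $q=1$ and $p$ is arbitrary. For $q=1$, under a $p$-th order Mangasarian–Fromovitz condition, we obtain normal multipliers and an exact formula for the constant of quadratic growth.

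**Keywords:** optimality conditions, degeneracy, $p$-regularity, constraint qualifications, quadratic growth.

**AMS Subject Classification:** 90C46, 90C30.

## 1. Introduction

Let $I$ and $E$ partition $\{1,\dots,m\}$. This paper concerns the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\ge0,\ i\in I,\qquad g_i(x)=0,\ i\in E. \tag{1}$$

We test a feasible point $x^*$ for local optimality. After translating and deleting the inactive constraints, we assume that $x^*=0$, $f(0)=0$ and $g(0)=0$. The Lagrange function is

$$L(x,\mu)=\mu_0f(x)-\sum_{i=1}^m\mu_ig_i(x),\qquad \mu\in\mathbb R^{m+1}.$$

The classical second-order conditions [6, 17, 20] need no constraint qualification. At a local minimizer, every critical direction $h\ne0$ has a Fritz John multiplier $\mu$ with $L''(0,\mu)[h]^2\ge0$, and the strict inequality is sufficient. For strongly degenerate constraints, however, the necessary condition can hold for every objective.

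The $p$-regularity theory [4, 21] recovers information from higher derivatives. Brezhneva and Tret'yakov [8, Theorems 3.4 and 4.3] gave first- and second-order necessary conditions and matching sufficient conditions for (1) with $E=\emptyset$. They made two hypotheses. The first is complete degeneracy,

$$g^{(r)}(0)=0,\qquad r=1,\dots,p-1. \tag{2}$$

The second is $p$-regularity, that is, linear independence of the vectors $g_i^{(p)}(0)[h]^{p-1}$ for the constraints active in the direction $h$. For general degeneracy and $p>2$, their necessary condition [8, Theorem 3.10] again assumes linear independence, is of first order only, and leaves the signs of the multipliers open. Further classes are treated in [9] by means of new constraint qualifications. For $p=2$, Arutyunov, Avakov and Izmailov [2, 3] handle general degeneracy with a weaker notion of 2-regularity; see also [14, 18].

Our goal is a pair of conditions that needs neither hypothesis. Throughout, we fix integers $1\le q\le p$ and assume that $f\in C^{q+1}$ and $g\in C^{p+1}$ near $0$. The setting of [8, Theorem 3.4] is $q=1$. In Section 2 we define two conditions, (N) and (S), which differ only in that "$\ge0$" becomes "$>0$". We prove the following.

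- With no further assumption, (N) is necessary for a local minimum and (S) is sufficient for growth of order $q+1$. Moreover, (S) is the weakest sufficient condition based on the Taylor expansions that it uses (Theorems 3.2 and 4.2).
- Let $E=\emptyset$, and suppose that either $p\le2$, or $q=1$ and (2) holds. Then (N) holds exactly when *some* problem with the same Taylor polynomials has a local minimum at $0$, and (S) holds exactly when *all* such problems do (Theorem 4.3). For $p=q=2$, this gives the best possible third-order conditions for arbitrary inequality constrained problems.
- For $q=1$, a Mangasarian–Fromovitz condition of order $p$ gives normal multipliers and the exact constant of quadratic growth (Theorem 5.2). This condition follows from the $p$-regularity used in [8, Theorems 3.4 and 4.8], and it is generic within every pattern of degeneracy (Theorem 5.4).

Two constructions lead to these results. The first is a chain of polyhedral cones of multipliers, which replaces the decomposition of $\mathbb R^m$ into subspaces and preserves signs. The second is a compatibility requirement on the multipliers. Without it, the strict second-order inequality is not sufficient, even under the 2-regularity of [2, 3] (Example 6.2).

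Section 2 contains the definitions and two lemmas. Necessary conditions are proved in Section 3 and sufficient conditions in Section 4. Section 5 treats constraint qualifications, Section 6 gives examples, and Section 7 compares the results with earlier work.

**Notation.** The norm $|\cdot|$ is Euclidean, $e_1,\dots,e_n$ is the standard basis, and $D^\circ$ is the polar of a cone $D$. Derivatives of $L$, and of the function $\ell$ below, are taken in the first argument. We write $L_k(u,\mu)=\frac1{k!}L^{(k)}(0,\mu)[u]^k$. We set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

## 2. The p-factor construction for arbitrary degeneracy

### 2.1. Main definitions

For $k=1,\dots,p$, put

$$V_k=\{\mu\in\mathbb R^{m+1}\mid L(x,\mu)=O(|x|^k),\ \text{and }\mu_0=0\text{ if }k>q\},$$

and put $V_{p+1}=\{0\}$. These subspaces decrease, and $V_1=\mathbb R^{m+1}$. Define the polyhedral cones

$$C_k=\{\mu\in V_k\mid \mu_0\ge0,\ \mu_i\ge0\text{ for }i\in I\},\qquad k=1,\dots,p+1.$$

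For $\mu\in V_k$, $k\le p$, the function $L(\cdot,\mu)$ is of class $C^{k+1}$, and

$$L(x,\mu)=L_k(x,\mu)+L_{k+1}(x,\mu)+o(|x|^{k+1}). \tag{3}$$

Let $V=V_1\times\dots\times V_p$ and $C=C_1\times\dots\times C_p$. For $\lambda=(\lambda^1,\dots,\lambda^p)\in V$, define

$$\ell(u,\lambda)=\sum_{k=1}^pL_k(u,\lambda^k),\qquad Q(u,\lambda)=\sum_{k=1}^pL_{k+1}(u,\lambda^k),\qquad N(\lambda)=\sum_{k=1}^p\operatorname{dist}(\lambda^k,V_{k+1}).$$

We call $\lambda$ *trivial* if $N(\lambda)=0$. In that case $\ell(\cdot,\lambda)\equiv0$.

The polynomials $\ell$ and $Q$ encode the derivatives of the *$p$-factor-Lagrange function*

$$\mathcal L_p(x,h,\lambda)=\sum_{k=1}^p\frac1{(k-1)!}L^{(k-1)}(x,\lambda^k)[h]^{k-1}.$$

Indeed, with $\tilde\lambda^k=\frac{2}{k(k+1)}\lambda^k$,

$$\frac{\partial\mathcal L_p}{\partial x}(0,h,\lambda)=\ell'(h,\lambda),\qquad \frac{\partial^2\mathcal L_p}{\partial x^2}(0,h,\tilde\lambda)[h]^2=2Q(h,\lambda).$$

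**Definition 2.1.** *The critical cone and the set of $p$-factor multipliers at $h\in K$ are*

$$K=\{h\in\mathbb R^n\mid \ell(h,\lambda)\le0\ \text{ for all }\lambda\in C\},\qquad \Lambda(h)=\{\lambda\in C\mid N(\lambda)>0,\ \ell'(h,\lambda)=0\}.$$

The cone $K$ is given by finitely many homogeneous inequalities, one for each generator of each $C_k$. For $\lambda\in\Lambda(h)$, Euler's identity gives $\sum_k kL_k(h,\lambda^k)=0$, and all terms of this sum are nonpositive. Hence complementarity is automatic:

$$L_k(h,\lambda^k)=0,\qquad k=1,\dots,p. \tag{4}$$

**Definition 2.2.** *A critical sequence is a sequence $\mathbf u=(u_\nu)$ in $\mathbb R^n$ that converges to a unit vector $h\in K$. A multiplier $\lambda\in\Lambda(h)$ is compatible with $\mathbf u$ if, along a subsequence, there are $\lambda(\nu)\in C$ with*

$$\lambda(\nu)\to\lambda,\qquad \ell(u_\nu,\lambda(\nu))\ge0. \tag{5}$$

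*The set of compatible multipliers is denoted by $\Lambda(\mathbf u)$.*

Compatibility involves only the leading forms in (3), and it is preserved under positive scaling of $\lambda$. By (4), a constant sequence has $\Lambda(\mathbf u)=\Lambda(h)$.

The two conditions of the paper are as follows.

**(N)** *For every critical sequence $\mathbf u$ with limit $h$, some $\lambda\in\Lambda(\mathbf u)$ satisfies $Q(h,\lambda)\ge0$.*

**(S)** *For every critical sequence $\mathbf u$ with limit $h$, some $\lambda\in\Lambda(\mathbf u)$ satisfies $Q(h,\lambda)>0$.*

*2.1.1. Case of $p=q=1$.* Here $\ell$ is linear in $u$, so $\Lambda(\mathbf u)$ is the set of all Fritz John multipliers. Thus (N) and (S) are the classical conditions of [6, 17, 20].

*2.1.2. Completely degenerate case.* Let $q=1$ and $E=\emptyset$, and assume (2). Then

$$K=\{h\mid f'(0)h\le0,\ g_i^{(p)}(0)[h]^p\ge0,\ i=1,\dots,m\}.$$

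The components $\lambda_i^k$ with $i\ge1$ and $k<p$ enter neither $\ell$ nor $N$, and they cannot increase $Q$ on $K$. We may therefore set them to zero. With $y_0=\lambda_0^1$ and $y_i=\lambda_i^p/(p-1)!$, we get

$$\ell'(h,\lambda)=y_0f'(0)-\sum_{i=1}^m y_ig_i^{(p)}(0)[h]^{p-1},\qquad 2Q(h,\lambda)=y_0f''(0)[h]^2-\frac2{p(p+1)}\sum_{i=1}^m y_ig_i^{(p+1)}(0)[h]^{p+1}.$$

For $y_0=1$, these are the expressions in [8, Theorem 3.4].

### 2.2. A penalty function

The first lemma is a consequence of polyhedrality, in the spirit of Hoffman's bound [16].

**Lemma 2.3.** *There is $c>0$ such that every $\mu\in C_k$, $1\le k\le p$, can be written as*

$$\mu=\alpha+\beta,\qquad \alpha\in C_k,\quad\beta\in C_{k+1},\quad |\alpha|\le c\operatorname{dist}(\mu,V_{k+1}).$$

*Proof.* Write $C_k=\{Gy\mid y\ge0\}$ with a matrix $G$. Let $A=\Pi G$, where $\Pi$ is the orthoprojector onto $V_{k+1}^\perp$. Given $\mu=Gy$ with $y\ge0$, choose $z$ with the least sum of coordinates subject to $0\le z\le y$ and $Az=Ay$.

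Let $J$ be the support of $z$. No nonzero $d\ge0$ supported in $J$ satisfies $Ad=0$, since otherwise $z-\varepsilon d$ would be a better choice. For each of the finitely many sets $J$ with this property, compactness gives $c_J$ such that $|Gd|\le c_J|Ad|$ for all $d\ge0$ supported in $J$. Since $|Az|=\operatorname{dist}(\mu,V_{k+1})$, we can take $\alpha=Gz$ and $\beta=G(y-z)$. ∎

Let $a,b\in\mathbb R$ be parameters, and put

$$L^{a,b}(x,\mu)=L(x,\mu)-a\mu_0|x|^{q+1}-b|x|^{p+1}\sum_{i\in I}\mu_i,\qquad M(t,u,\lambda)=\sum_{k=1}^pt^{-k}L^{a,b}(tu,\lambda^k)$$

for $t>0$ and $\lambda\in V$. For $\mu\in V_k$, Taylor's formula gives

$$t^{-k}L(tu,\mu)=\int_0^1\frac{(1-\sigma)^{k-1}}{(k-1)!}L^{(k)}(\sigma tu,\mu)[u]^k\,d\sigma.$$

The terms of $M$ containing $a$ or $b$ carry positive powers of $t$. Hence, for every unit vector $h$, the function $M$ extends to a $C^1$ function of $z=(t,u)$ near $(0,h)$, linear in $\lambda$. Writing $s(\lambda)=\sum_{i\in I}\lambda_i^p$, we have

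$$M(0,u,\lambda)=\ell(u,\lambda),\qquad \partial_tM(0,h,\lambda)=Q(h,\lambda)-a\lambda_0^q-b\,s(\lambda). \tag{6}$$

Define the *penalty function*

$$P(z)=\max\{M(z,\lambda)\mid\lambda\in C,\ |\lambda|\le1\}.$$

It is nonnegative and locally Lipschitz, and $P(0,h)=0$ exactly when $h\in K$. Since $C_k\subset C_1$, for $t>0$ we have $P(t,u)=0$ exactly when $x=tu$ satisfies

$$f(x)\le a|x|^{q+1},\qquad g_i(x)\ge-b|x|^{p+1},\ i\in I,\qquad g_i(x)=0,\ i\in E. \tag{7}$$

Write $M(z,\lambda)=\langle\Theta(z),\lambda\rangle$ with a $C^1$ mapping $\Theta$ into $V$. Then $P(z)=\operatorname{dist}(\Theta(z),C^\circ)$. Consequently, wherever $P(z)>0$, the maximizer $\lambda$ is unique, $|\lambda|=1$, and $P$ is differentiable with $P'(z)=M'_z(z,\lambda)$.

The next lemma shows that these maximizers stay away from the trivial elements.

**Lemma 2.4.** *If $0\le t\le1/3$ and $P(t,u)>0$, then the maximizer $\lambda$ satisfies $N(\lambda)\ge1/(2c)$.*

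*Proof.* Split $\lambda^k=\alpha^k+\beta^k$ by Lemma 2.3, so that $\beta^p=0$ and $|\alpha|\le cN(\lambda)$. Put $\beta^0=0$ and

$$\hat\lambda^k=\alpha^k+t\beta^{k-1}\in C_k.$$

If $t>0$, then $\sum_kt^{-k}\hat\lambda^k=\sum_kt^{-k}\lambda^k$. If $t=0$, then $\lambda-\hat\lambda$ is trivial. In both cases $M(t,u,\hat\lambda)=P(t,u)>0$, so $|\hat\lambda|\ge1$. Therefore

$$1\le|\alpha|+t|\beta|\le|\alpha|+\tfrac13(1+|\alpha|),$$

which gives $|\alpha|\ge1/2$. ∎

## 3. Necessary conditions for optimality

We first extract compatible multipliers from a lower bound on $P$.

**Proposition 3.1.** *Let $a,b\in\mathbb R$ and $\theta\ge0$, and let $\mathbf u$ be a critical sequence with limit $h$. Suppose that $P(t,u)>\theta t$ for all $(t,u)$ near $(0,h)$ with $t>0$. Then there is $\lambda\in\Lambda(\mathbf u)$ such that*

$$Q(h,\lambda)\ge a\lambda_0^q+b\,s(\lambda)+\theta.$$

*Proof.* Put $z^*=(0,h)$ and $R(t,u)=P(t,u)-\theta t$, so that $R(z^*)=0$. Fix $\delta>0$. Choose $\rho\in(0,1/3]$ so small that on $W=[0,\rho]\times\{|u-h|\le\rho\}$ we have $R>0$ for $t>0$, and

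$$|M'_z(z,\lambda)-M'_z(\bar z,\lambda)|\le\delta\qquad\text{for } z,\bar z\in W,\ |\lambda|\le1. \tag{8}$$

By continuity, there is $\varepsilon>0$ such that every $y=(\tau,u)$ with $0<\tau<\varepsilon$ and $|u-h|<\varepsilon$ lies in $W$ and satisfies $|y-z^*|+R(y)/\delta<\rho$.

For such a $y$, let $z$ minimize $R(\cdot)+\delta|\cdot-y|$ on the compact convex set $W\cap\{t\ge\tau\}$. Then $\delta|z-y|\le R(y)$, so $|z-z^*|<\rho$. Thus every direction with nonnegative $t$-component is feasible at $z$, and so is the direction $y-z$.

Since $P(z)>0$, the function $R$ is differentiable at $z$. Its gradient is $d=(d_t,d_u)=M'_z(z,\lambda)-(\theta,0)$, where $\lambda$ is the maximizer at $z$. Minimality of $z$ along the directions just listed gives

$$|d_u|\le\delta,\qquad d_t\ge-\delta,\qquad\langle d,y-z\rangle\ge\delta|y-z|. \tag{9}$$

The first two inequalities, together with (8) and Lemma 2.4, show that $\lambda$ belongs to

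$$\Gamma_\delta=\{\lambda\in C\mid |\lambda|=1,\ N(\lambda)\ge1/(2c),\ |\ell'(h,\lambda)|\le2\delta,\ \partial_tM(z^*,\lambda)\ge\theta-2\delta\}.$$

The third inequality in (9), together with (8) and the mean value theorem, gives

$$M(y,\lambda)-\theta\tau\ \ge\ R(z)+\langle d,y-z\rangle-\delta|y-z|\ \ge\ R(z)>0.$$

The set $\Gamma_\delta$ is compact and does not depend on $y$. Keep $u$ fixed and let $\tau\to0$. We find that for every $u$ with $|u-h|<\varepsilon$, some $\lambda\in\Gamma_\delta$ satisfies $\ell(u,\lambda)\ge0$.

Apply this with $\delta=1/j$ and $u=u_{\nu_j}$, where $\nu_1<\nu_2<\dots$ are large enough. Any cluster point of the resulting multipliers lies in $\Lambda(\mathbf u)$ and satisfies $\partial_tM(z^*,\lambda)\ge\theta$. By (6), this is the assertion. ∎

**Theorem 3.2 (Necessary conditions without regularity).** *If $0$ is a local minimizer of (1), then (N) holds.*

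*Proof.* Replacing $f$ by $f+|x|^{2p+2}$ changes none of $V_k$, $\ell$, $Q$. So we may assume that the minimum is strict. Then (7) with $a=b=0$ has no small solution $x\ne0$, and Proposition 3.1 applies with $\theta=0$. ∎

Particular sequences give explicit conditions. In the next statement, $v=0$ is always allowed.

**Corollary 3.3.** *Let $0$ be a local minimizer of (1), and let $h\in K$, $|h|=1$. Let $v\in\mathbb R^n$ satisfy $\ell'(h,\lambda)v\le0$ for all $\lambda\in C$ with $\ell(h,\lambda)=0$. Then there is a nontrivial $\lambda\in C$ such that*

$$\frac{\partial\mathcal L_p}{\partial x}(0,h,\lambda)=0,\qquad\frac{\partial^2\mathcal L_p}{\partial x^2}(0,h,\tilde\lambda)[h]^2\ge0,\qquad\ell''(h,\lambda)[v]^2\ge0.$$

*Proof.* For large $\nu$, the inequality $\ell(h,\lambda)+\nu^{-1}\ell'(h,\lambda)v\le0$ holds for each of the finitely many generators of $C$, and hence on $C$. Apply Theorem 3.2 to $u_\nu=h+v/\nu$. By (5),

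$$0\le\ell(u_\nu,\lambda(\nu))\le\frac1{2\nu^2}\ell''(h,\lambda(\nu))[v]^2+O(\nu^{-3}).$$

Multiply by $\nu^2$ and pass to the limit. ∎

## 4. Sufficient conditions for optimality

### 4.1. General case

The following lemma is a converse to Proposition 3.1.

**Lemma 4.1.** *Let $a,b\in\mathbb R$, $0<t_\nu\to0$ and $u_\nu\to h$ with $|h|=1$. Suppose that $P(t_\nu,u_\nu)=o(t_\nu)$. Then $\mathbf u=(u_\nu)$ is critical, and $Q(h,\lambda)\le a\lambda_0^q+b\,s(\lambda)$ for all $\lambda\in\Lambda(\mathbf u)$.*

*Proof.* By continuity $P(0,h)=0$, so $h\in K$. For $\lambda(\nu)$ as in (5),

$$|\lambda(\nu)|\,P(t_\nu,u_\nu)\ge M(t_\nu,u_\nu,\lambda(\nu))=\ell(u_\nu,\lambda(\nu))+t_\nu\,\partial_tM(0,h,\lambda)+o(t_\nu).$$

The first term on the right is nonnegative. Divide by $t_\nu$ and use (6). ∎

Call a pair $(\tilde f,\tilde g)$ of class $C^2$ *admissible* if its Lagrange function satisfies

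$$\tilde L(x,\mu)-L(x,\mu)=o(|x|^{k+1})\qquad\text{for all }\mu\in V_k,\ k=1,\dots,p.$$

These are the pairs that share the expansions (3) with $(f,g)$. In particular, $(f,g)$ itself is admissible.

**Theorem 4.2 (Sufficient conditions without regularity).** *The following statements are equivalent.*

1. *Condition (S) holds.*
2. *For every admissible pair there is $\kappa>0$ such that $\tilde f(x)\ge\kappa|x|^{q+1}$ for all small $x$ that are feasible for $\tilde g$.*
3. *The point $0$ is a local minimizer for every admissible pair.*

*Proof.* We take $a=b=0$. Clearly statement 2 implies statement 3.

*Statement 1 implies statement 2.* Otherwise there are points $x_\nu=t_\nu u_\nu\to0$, feasible for $\tilde g$, with $t_\nu>0$, $|u_\nu|=1$, $u_\nu\to h$ and $\tilde f(x_\nu)\le t_\nu^{q+1}/\nu$. For $\mu\in C_k$ we have $\tilde L(x_\nu,\mu)\le\mu_0t_\nu^{q+1}/\nu$, and $\mu_0=0$ if $k>q$. Hence $L(x_\nu,\mu)\le o(t_\nu^{k+1})$, uniformly for $\mu\in C_k$ with $|\mu|\le1$. Thus $P(t_\nu,u_\nu)=o(t_\nu)$, and Lemma 4.1 contradicts (S).

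*Statement 3 implies statement 1.* Suppose that (S) fails for a critical sequence with limit $h$. Then the hypothesis of Proposition 3.1 fails for each $\theta=1/j$. So there are $(t_j,w_j)\to(0,h)$ with $t_j>0$ and $P(t_j,w_j)\le t_j/j$. Put $x_j=t_jw_j$. We shall perturb the data so that these points become feasible with negative objective value.

Repeated use of Lemma 2.3 writes any $\mu\in C_1$ as $\alpha^1+\dots+\alpha^p$, where $\alpha^k\in C_k$ and

$$|\alpha^k|\le c\Big(\operatorname{dist}(\mu,V_{k+1})+\sum_{i<k}|\alpha^i|\Big).$$

The distances are nondecreasing in $k$. By induction, $|\alpha^k|\le c_1\operatorname{dist}(\mu,V_{k+1})$ with a constant $c_1>0$. Therefore, for $\mu\in C_1$,

$$L(x_j,\mu)=M\big(t_j,w_j,(t_j^k\alpha^k)_{k=1}^p\big)\le\frac{c_1}{j}\sum_{k=1}^pt_j^{k+1}\operatorname{dist}(\mu,V_{k+1}). \tag{10}$$

The right side is a norm in $\mu$, so it is the support function of a compact convex symmetric set $D_j$. By (10) and the separation theorem, $(f(x_j),-g(x_j))\in D_j+C_1^\circ$. Thus there are $r_j\in D_j$ with

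$$(f(x_j),-g(x_j))-r_j\in C_1^\circ,\qquad \langle r_j,\mu\rangle=o(t_j^{k+1})\ \text{ for }\mu\in V_k. \tag{11}$$

Add $t_j^{q+2}$ to the zeroth component of $r_j$; this preserves (11). Pass to a subsequence with $|x_{j+1}|<|x_j|/4$. Take $\chi\in C^\infty$ supported in $\{|x|\le1/2\}$ with $\chi(0)=1$, and put

$$(\tilde f(x),-\tilde g(x))=(f(x),-g(x))-\sum_jr_j\,\chi\Big(\frac{x-x_j}{|x_j|}\Big). \tag{12}$$

The summands have disjoint supports. By (11), $r_j=o(|x_j|^2)$, so the new pair is of class $C^2$, and by (11) again it is admissible. Each $x_j$ is feasible for $\tilde g$ and has $\tilde f(x_j)<0$. This contradicts statement 3. ∎

### 4.2. Cases in which neither condition can be improved

Let $\mathcal J$ be the class of pairs $(\tilde f,\tilde g)\in C^{q+1}\times C^{p+1}$ whose Taylor polynomials at $0$, of degrees $q+1$ and $p+1$ respectively, agree with those of $(f,g)$.

**Theorem 4.3.** *Let $E=\emptyset$, and assume that*

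$$\lambda_0^q+s(\lambda)>0\qquad\text{for all }\lambda\in\Lambda(h),\ h\in K,\ |h|=1. \tag{13}$$

*Then:*

1. *(N) holds if and only if $0$ is a local minimizer for some pair in $\mathcal J$;*
2. *(S) holds if and only if $0$ is a local minimizer for every pair in $\mathcal J$.*

*Assumption (13) holds automatically if $p\le2$. It also holds if $f(x)=O(|x|^q)$ and $g(x)=O(|x|^p)$, in particular if $q=1$ and (2) holds.*

*Proof.* All pairs in $\mathcal J$ are admissible and have the same $V_k$, $\ell$ and $Q$. So Theorems 3.2 and 4.2 give one implication in each statement. For the converses, put

$$\psi(x)=\max\Big\{\frac{f(x)}{|x|^{q+1}},\ \max_i\frac{-g_i(x)}{|x|^{p+1}}\Big\},\qquad\kappa=\liminf_{x\to0}\psi(x).$$

For $a=b$, the system (7) says that $\psi(x)\le a$.

*Statement 1.* Assume (N). If $\kappa<0$, choose $a=b\in(\kappa,0)$. Then (7) has nonzero solutions tending to $0$. By Lemma 4.1 and (13), there is a critical sequence with $Q(h,\lambda)<0$ for all compatible $\lambda$, contrary to (N). Hence $\kappa\ge0$, and

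$$\varepsilon_j=2^{-j}+\sup_{0<|x|\le2^{1-j}}\max\{-\psi(x),0\}\to0.$$

Take a smooth $\eta\ge0$ supported in $\{1/2\le|x|\le2\}$ with $\sum_{j\in\mathbb Z}\eta(2^jx)=1$ for $x\neq0$. For a large $j_0$, put $\omega(x)=\sum_{j\ge j_0}\varepsilon_j\eta(2^jx)$. Then $\psi+\omega>0$ for small $x\ne0$, and $|x|^k|\omega^{(k)}(x)|\to0$ as $x\to0$ for every $k\ge0$. Therefore

$$\tilde f=f+\omega|x|^{q+1},\qquad\tilde g_i=g_i-\omega|x|^{p+1}$$

is a pair in $\mathcal J$ with a strict local minimum at $0$.

*Statement 2.* Assume that $0$ is a local minimizer for every pair in $\mathcal J$. If $\kappa\le0$, there are $x_j\to0$ and $0<\varepsilon_j\to0$ with $\psi(x_j)<\varepsilon_j$ and $|x_{j+1}|<|x_j|/4$. Use (12) with

$$r_j=\varepsilon_j\big(|x_j|^{q+1},|x_j|^{p+1},\dots,|x_j|^{p+1}\big).$$

This gives a pair in $\mathcal J$ with $\tilde f(x_j)<0$ and $\tilde g_i(x_j)>0$, a contradiction. Hence $\kappa>0$. Proposition 3.1 with $a=b\in(0,\kappa)$ and $\theta=0$, together with (13), yields (S).

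*Verification of (13).* Suppose that $\lambda\in\Lambda(h)$ has $\lambda_0^q=s(\lambda)=0$. Then $\lambda^p=0$. We show that $\lambda$ is trivial, which is a contradiction.

For $p=1$ this is immediate. For $p=2$, stationarity reads $L'(0,\lambda^1)=0$, and $\lambda_0^1=0$ if $q=1$; hence $\lambda^1\in V_2$. Finally, let $f=O(|x|^q)$ and $g=O(|x|^p)$. Then $V_k=\mathbb R^{m+1}$ for $k\le q$, and $V_k=\{\mu_0=0\}$ for $q<k\le p$. So again $\lambda^k\in V_{k+1}$ for all $k$. ∎

Under the hypotheses of Theorem 4.3, consider any optimality condition that is valid for $C^{q+1}\times C^{p+1}$ data and depends only on these Taylor polynomials. If it is necessary, it follows from (N). If it is sufficient, it implies (S).

## 5. The Mangasarian–Fromovitz condition of order p

In this section $q=1$, so the cones $C_k$ do not depend on $f$. Write $\lambda_0=\lambda_0^1$, and put

$$C_g=\{\lambda\in C\mid\lambda_0=0\},\qquad A_g=\{h\mid\ell(h,\lambda)\le0\text{ for all }\lambda\in C_g\}.$$

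Then $K=\{h\in A_g\mid f'(0)h\le0\}$. For $h\in K$, let $\Lambda_1(h)=\{\lambda\in\Lambda(h)\mid\lambda_0=1\}$. If $\lambda\in\Lambda_1(h)$, then (4) gives $0=\ell(h,\lambda)\le f'(0)h$, so $f'(0)h=0$.

**Definition 5.1.** *Let $h\in A_g$, and let $C_g(h)$ be the face $\{\lambda\in C_g\mid\ell(h,\lambda)=0\}$.*

- *The $p$-MFCQ holds at $h$ if every $\lambda\in C_g$ with $\ell'(h,\lambda)=0$ is trivial.*
- *The $p$-LICQ holds at $h$ if every $\lambda\in\operatorname{span}C_g(h)$ with $\ell'(h,\lambda)=0$ is trivial.*

Both conditions depend only on the derivatives of $g$ at $0$ up to order $p$. For $h\in K$ we also use the following uniqueness property.

**(U)** *The polynomial $\ell(\cdot,\lambda)$ is the same for all $\lambda\in\Lambda_1(h)$.*

The *constant of quadratic growth* is $\gamma=\liminf f(x)/|x|^2$, taken over feasible $x\to0$, $x\ne0$.

**Theorem 5.2 (Normal form of the conditions).** *Let $q=1$, and let the $p$-MFCQ hold at every unit vector $h\in K$. Then every multiplier in (N) and (S) can be normalized by $\lambda_0=1$, and the following hold.*

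1. *With the infimum taken over all critical sequences $\mathbf u$, and $h=\lim u_\nu$,*
$$\gamma=\inf_{\mathbf u}\ \sup\{Q(h,\lambda)\mid\lambda\in\Lambda(\mathbf u),\ \lambda_0=1\}. \tag{14}$$
*Moreover, $\gamma>0$ if and only if (S) holds.*
2. *$\gamma>-\infty$ if and only if $f'(0)h\ge0$ for all $h\in A_g$.*
3. *Suppose that $f'(0)h\ge0$ on $A_g$ and that (U) holds at every unit $h\in K$. Then $\Lambda(\mathbf u)=\Lambda(h)$ for every critical sequence. Consequently,*
$$\gamma=\inf_{h\in K,\,|h|=1}\ \sup_{\lambda\in\Lambda_1(h)}Q(h,\lambda), \tag{15}$$
*and $\gamma>0$ if and only if every unit $h\in K$ has a $\lambda\in\Lambda_1(h)$ with $Q(h,\lambda)>0$.*

*Proof.* The $p$-MFCQ says precisely that $\lambda_0>0$ on $\Lambda(h)$.

*Statement 1.* Take $b=0$. If $a<\gamma$, then (7) has no small nonzero solution. Proposition 3.1 with $\theta=0$ shows that the right side of (14) is at least $a$. If $a>\gamma$, then (7) has nonzero solutions tending to $0$, and Lemma 4.1 shows that the right side is at most $a$. This proves (14). It follows that $\gamma>0$ implies (S). The converse is contained in Theorem 4.2.

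*Statement 2.* If a unit vector $h\in A_g$ has $f'(0)h<0$, then $h\in K$ and $\Lambda_1(h)=\emptyset$. By (14), $\gamma=-\infty$.

Conversely, let $f'(0)h\ge0$ on $A_g$. Suppose that feasible points $x_\nu=t_\nu u_\nu\to0$, with $t_\nu>0$, $|u_\nu|=1$ and $u_\nu\to h$, satisfy $f(x_\nu)/t_\nu^2\to-\infty$. By Lemma 4.1, $h\in K$.

Let $P_0$ be the penalty function for the zero objective and $a=b=0$, and put $\pi(u)=P_0(0,u)$. The zero set of $\pi$ is $A_g$. Since $P_0(t_\nu,u_\nu)=0$ and $P_0$ is locally Lipschitz, $\pi(u_\nu)=O(t_\nu)$.

Where $\pi(u)>0$, the maximizer $\lambda$ has $\lambda_0=0$, because it is unique and $\lambda_0$ does not affect the value. It also has $|\lambda|=1$ and $N(\lambda)\ge1/(2c)$, and $\pi'(u)=\ell'(u,\lambda)$. By the $p$-MFCQ and compactness, there is $\delta>0$ such that $|\pi'(u)|\ge2\delta$ for all such $u$ near $h$.

Let $w_\nu$ minimize $\pi(\cdot)+\delta|\cdot-u_\nu|$ on $\mathbb R^n$. Then $|w_\nu-u_\nu|\le\pi(u_\nu)/\delta=O(t_\nu)$. If $\pi(w_\nu)>0$, minimality gives $|\pi'(w_\nu)|\le\delta$, which is impossible for large $\nu$. Hence $w_\nu\in A_g$, and so $f'(0)u_\nu\ge-O(t_\nu)$. Thus $f(x_\nu)\ge-O(t_\nu^2)$, a contradiction.

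*Statement 3.* By statements 1 and 2, $\Lambda(\mathbf u)$ contains some $\bar\lambda\in\Lambda_1(h)$. Let $\bar\lambda(\nu)\to\bar\lambda$ be as in (5), and let $T$ be the linear map $\lambda\mapsto\ell(\cdot,\lambda)$ into the polynomials of degree at most $p$. Since $C$ is polyhedral, Hoffman's theorem [16] gives a constant $c_2$ with

$$\operatorname{dist}(\lambda,C\cap T^{-1}y)\le c_2|T\lambda-y|\qquad\text{for }\lambda\in C,\ y\in T(C).$$

Any $\lambda\in\Lambda_1(h)$ has $T\lambda=T\bar\lambda$ by (U). Hence there are $\lambda(\nu)\in C$ with $T\lambda(\nu)=T\bar\lambda(\nu)$ and $\lambda(\nu)\to\lambda$. So $\lambda\in\Lambda(\mathbf u)$. The remaining assertions follow from statement 1. ∎

We next relate Definition 5.1 to known conditions.

**Proposition 5.3.**

1. *The $p$-LICQ at $h\in K$ implies the $p$-MFCQ and (U) at $h$.*
2. *The classical MFCQ implies the $p$-MFCQ and (U) at every $h\in K$, for every $p$.*
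3. *Let $E=\emptyset$ and $g_i=\varphi_i+o(|x|^{k_i})$, where $\varphi_i$ is a form of degree $k_i\in\{1,\dots,p\}$. Suppose that $\varphi_i(h)\ge0$ for all $i$, and that the gradients $\varphi_i'(h)$ with $\varphi_i(h)=0$ are linearly independent. Then $A_g=\{u\mid\varphi_i(u)\ge0\text{ for all }i\}$, and the $p$-LICQ holds at $h$.*
4. *Let $p=2$ and $D=\mathbb R_+^I\times\{0\}^E$. The 2-MFCQ at $h\in A_g$ is equivalent to the 2-regularity condition of [2, 3],*
$$\operatorname{Im}g'(0)+g''(0)\big[h,\,g'(0)^{-1}(D)\big]-D=\mathbb R^m. \tag{16}$$

*Proof.* 1. Euler's identity, used as in (4), shows that a stationary $\lambda\in C_g$ lies in $C_g(h)$. This gives the $p$-MFCQ. If $\lambda\in\Lambda_1(h)$, then replacing $\lambda_0$ by $0$ gives an element of $C_g(h)$. So the difference of two elements of $\Lambda_1(h)$ is stationary and lies in $\operatorname{span}C_g(h)$. It is therefore trivial, which gives (U).

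2\. The MFCQ says that no nonzero $\mu\in C_1$ has $\mu_0=0$ and $L'(0,\mu)=0$. Hence $C_k=\{0\}$ for $k\ge2$, and the $p$-MFCQ holds. For $\lambda\in\Lambda_1(h)$ the polynomial $\ell(\cdot,\lambda)$ is linear with zero gradient, so it vanishes.

3\. Let $0\ne\mu\in C_k$ with $\mu_0=0$, and let $j=\min\{k_i\mid\mu_i>0\}$. If $j<k$, then $\sum_{k_i=j}\mu_i\varphi_i\equiv0$. All terms are nonnegative at $h$, so they vanish there, and differentiating at $h$ contradicts the independence. Thus

$$C_g=\{\lambda\ge0\mid \lambda_0^k=0\text{ for all }k,\ \lambda_i^k=0\text{ for }k>k_i\},$$

and $\ell(u,\lambda)=-\sum_i\lambda_i^{k_i}\varphi_i(u)$ on $\operatorname{span}C_g$. This gives the formula for $A_g$. By independence, a stationary $\lambda\in\operatorname{span}C_g(h)$ has $\lambda_i^{k_i}=0$ for all $i$, so it is trivial.

4\. The left side of (16) is a polyhedral cone. It differs from $\mathbb R^m$ exactly when some nonzero $y\in-D^\circ$ satisfies $g'(0)^Ty=0$ and $\langle y,g''(0)[h,v]\rangle\le0$ whenever $g'(0)v\in D$. By Farkas' lemma, this means that some stationary $\lambda\in C_g$ has $\lambda^2=(0,y)\ne0$. A stationary $\lambda\in C_g$ with $\lambda^2=0$ is trivial. ∎

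The hypothesis of statement 3 is the $p$-regularity of [8, Definitions 3.1 and 4.6]. Hence Theorems 3.4, 4.3 and 4.8 of [8] follow from Theorems 3.2 and 5.2.

We finally show that the $p$-LICQ, and with it Theorem 5.2(3), is generic within each pattern of degeneracy. Fix subspaces $\mathbb R^m=U_1\supset\dots\supset U_p\supset U_{p+1}=\{0\}$. Let $\mathcal G$ be the linear space of polynomial mappings $g$ of degree at most $p$ such that $\langle y,g(x)\rangle=O(|x|^k)$ for $y\in U_k$, $k=1,\dots,p$. Let $\mathcal G_0$ be its open subset on which $V_k=\{0\}\times U_k$ for $k=2,\dots,p$.

**Theorem 5.4.** *For almost every $g\in\mathcal G_0$, the $p$-LICQ holds at all nonzero $h\in A_g$.*

*Proof.* The cone $C_g$ and the subspace of trivial elements are the same for all $g\in\mathcal G_0$. Let $\Phi$ be a face of $C_g$, and let $\xi_1,\dots,\xi_r$ be a basis of $\operatorname{span}\Phi$ modulo its trivial elements. Consider

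$$H(g,h)=\big(\ell(h,\xi_1),\dots,\ell(h,\xi_r)\big),\qquad g\in\mathcal G,\ h\ne0,$$

which is linear in $g$.

Let $\lambda$ be a nonzero combination of the $\xi_j$. It is nontrivial, so there are $k$ and $y\perp U_{k+1}$ with $\langle\lambda^k,(0,y)\rangle\ne0$. The mapping $g(x)=\langle h,x\rangle^ky$ lies in $\mathcal G$ and has $\ell(h,\lambda)\ne0$. Thus $H(\cdot,h)$ is onto, and $H$ is a submersion.

By the parametric form of Sard's theorem, for almost every $g$ zero is a regular value of $H(g,\cdot)$, for each of the finitely many faces $\Phi$. For such a $g$ and $0\ne h\in A_g$, take $\Phi=C_g(h)$. Then $H(g,h)=0$, so the vectors $\ell'(h,\xi_j)$ are linearly independent. This is the $p$-LICQ. ∎

## 6. Examples

In all three examples $q=1$ and $E=\emptyset$.

**Example 6.1 (General degeneracy, $p=3$).** For $\alpha\in\mathbb R$, minimize $x_2+\alpha x_3$ subject to

$$g_1=x_3-x_1^2\ge0,\qquad g_2=x_1^2-x_3+x_2(x_1^2+x_2^2)-x_1^4\ge0.$$

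Since $g_1+g_2=O(|x|^3)$, the MFCQ, condition (16) and the $p$-regularity of [8, Definition 4.6] all fail. Here $C_2=C_3=\{(0,\beta,\beta)\mid\beta\ge0\}$. Writing $\sigma=\lambda_1^1-\lambda_2^1$ and $\lambda^3=(0,\beta,\beta)$, we get

$$\ell(u,\lambda)=\lambda_0(u_2+\alpha u_3)-\sigma u_3-\beta u_2(u_1^2+u_2^2).$$

So $A_g=\{h\mid h_3=0,\ h_2\ge0\}$, on which $f'(0)h\ge0$, and $K=\mathbb Re_1$. At $h=\pm e_1$ the 3-LICQ holds, and $\Lambda_1(h)$ is given by $\sigma=\alpha$, $\beta=1$. On this set $Q=\sigma+\beta$, so (15) gives $\gamma=1+\alpha$. The origin is a strict local minimizer for $\alpha>-1$ and is not a local minimizer for $\alpha<-1$.

**Example 6.2 (Compatibility cannot be omitted, $p=2$).** Minimize $x_3-\alpha x_1^2$ subject to

$$x_1x_3-x_2^2\ge0,\qquad x_1x_3+x_2^2-2x_1^3\ge0,\qquad x_1+x_3\ge0.$$

With $\sigma=\lambda_3^1$ and $\lambda^2=(0,\beta_1,\beta_2,0)$,

$$\ell(u,\lambda)=\lambda_0u_3-\sigma(u_1+u_3)-\beta_1(u_1u_3-u_2^2)-\beta_2(u_1u_3+u_2^2).$$

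Thus $A_g=\{h\mid h_1h_3\ge h_2^2,\ h_1\ge0,\ h_3\ge0\}$, on which $f'(0)h\ge0$, and $K=\mathbb R_+e_1$. Stationarity at $e_1$ means $\sigma=0$ and $\beta_1+\beta_2=\lambda_0$, so the 2-MFCQ holds there. On $\Lambda_1(e_1)$ we have $Q=2\beta_2-\alpha$, which ranges over $[-\alpha,\,2-\alpha]$.

Compatibility with $u_\nu=e_1+e_2/\nu$ forces $\beta_2\le\beta_1$. On the other hand, $\beta_1=\beta_2=1/2$ is compatible with every critical sequence, because $\lambda_0=1$, $\sigma=0$, $\beta_1=\beta_2=1/(2u_1)$ gives $\ell(u,\lambda)=0$. By (14), $\gamma=1-\alpha$. This value is attained in the limit along the feasible curve $(t,t^{3/2},t^2)$.

For $1<\alpha<2$, some normal multiplier has $Q>0$, yet the origin is not a minimizer. Corollary 3.3 detects this with $v=e_2$. For $0<\alpha<1$, some normal multiplier has $Q<0$, yet the origin is a strict minimizer. So neither the maximum nor the minimum of $Q$ over $\Lambda_1(e_1)$ decides optimality.

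**Example 6.3 (No normal multiplier, $p=3$).** Minimize $x_2$ subject to $x_2^3-\alpha x_1^4\ge0$, where $\alpha\ne0$. Here (2) holds and $K=\mathbb Re_1$. With $\lambda^3=(0,\beta)$, we have $\ell(u,\lambda)=\lambda_0u_2-\beta u_2^3$.

At $h=\pm e_1$, every multiplier has $\lambda_0=0$ and $\beta>0$, and $Q=\alpha\beta$. In particular, 3-regularity fails. The choice $\lambda_0=u_2^2$, $\beta=1$ gives $\ell(u,\lambda)=0$, so every critical sequence has a compatible multiplier. Hence (S) holds for $\alpha>0$, and (N) fails for $\alpha<0$. This decides optimality for every pair in $\mathcal J$.

## 7. Comparison with other work and concluding remarks

The closest results are those of [8] and [2, 3]. Compared with [8, Theorems 3.4 and 4.3], Theorems 3.2 and 4.2 with $q=1$ use the same smoothness, drop both (2) and $p$-regularity, and allow equality constraints. For general degeneracy they supply sign conditions and a second-order necessary condition, which [8, Theorem 3.10] does not provide. The expansion in the proof of [8, Theorem 4.3] omits a term that is quadratic in the deviation from the limiting ray. Example 6.2 shows that such a term can matter, while Theorem 5.2 confirms that the theorem itself is true.

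For $p=2$ and $q=1$, the existence of $\lambda\in\Lambda_1(h)$ with $Q(h,\lambda)\ge0$ under (16) is due to Arutyunov, Avakov and Izmailov [2, 3]. Related necessary conditions appear in [14, 18]. Theorem 3.2 extends that statement to every $p$, and by Example 6.2 it is strictly stronger already for $p=2$. We know of no earlier no-gap pair of $p$-factor conditions without regularity assumptions for $p\ge2$.

Several ideas used here come from elsewhere. The substitution $x=tu$ underlies $p$-regularity theory and the blowing-up construction [10, 21]. Multipliers close to the exact ones are central in the theory of Levitin, Milyutin and Osmolovskii [20]. Deriving sign information along sequences from a penalty function is familiar from enhanced Fritz John conditions [7], although there the sequence is produced by the proof rather than prescribed. The selection of multipliers in Corollary 3.3 parallels the sensitivity analysis of Gauvin and Janin [11], and Example 6.2 is a homogenized variant of an example of Gauvin and Tolle [12]. Results showing that second-order conditions are best possible, in the spirit of Section 4, were given by Gfrerer [13].

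Our results have limits. They concern finitely many constraints in finite dimensions, whereas [2, 14] allow abstract constraints. Assumption (13) cannot be dropped from Theorem 4.3(2). For $f=x_2^2+x_1^4$ with no constraints and $p=q=3$, every function in $\mathcal J$ has a local minimum at $0$, but $V_3=\{0\}$ and (S) fails. The index conditions of [1], the conditions along curved arcs of [19] and the coderivative conditions of [5, 15] use other information about the data. We do not claim to subsume them beyond what Theorem 4.3 implies.

## References

[1] Arutyunov, A.V., (1998), Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc., 350, pp. 4341–4365.

[2] Arutyunov, A.V., Avakov, E.R. and Izmailov, A.F., (2008), Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications, Math. Program., 114, pp. 37–68.

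[3] Avakov, E.R., Arutyunov, A.V. and Izmailov, A.F., (2007), Necessary conditions for an extremum in a mathematical programming problem, Proc. Steklov Inst. Math., 256, pp. 2–25.

[4] Bednarczuk, E., Brezhneva, O., Leśniewski, K., Prusińska, A. and Tret'yakov, A., (2025), Towards nonlinearity. The p-regularity theory. Applications and developments, arXiv:2501.07671.

[5] Benko, M. and Mehlitz, P., (2025), On the directional asymptotic approach in optimization theory, Math. Program., 209, pp. 859–937.

[6] Ben-Tal, A., (1980), Second order and related extremality conditions in nonlinear programming, J. Optim. Theory Appl., 31, pp. 143–165.

[7] Bertsekas, D.P. and Ozdaglar, A.E., (2002), Pseudonormality and a Lagrange multiplier theory for constrained optimization, J. Optim. Theory Appl., 114, pp. 287–343.

[8] Brezhneva, O. and Tret'yakov, A.A., (2010), The p-th order optimality conditions for degenerate inequality constrained optimization problems, TWMS J. Pure Appl. Math., 1, pp. 198–223.

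[9] Brezhneva, O. and Tret'yakov, A.A., (2017), When the Karush–Kuhn–Tucker theorem fails: constraint qualifications and higher-order optimality conditions for degenerate optimization problems, J. Optim. Theory Appl., 174, pp. 367–387.

[10] Buchner, M., Marsden, J.E. and Schecter, S., (1983), Applications of the blowing-up construction and algebraic geometry to bifurcation problems, J. Differential Equations, 48, pp. 404–433.

[11] Gauvin, J. and Janin, R., (1988), Directional behaviour of optimal solutions in nonlinear mathematical programming, Math. Oper. Res., 13, pp. 629–649.

[12] Gauvin, J. and Tolle, J.W., (1977), Differential stability in nonlinear programming, SIAM J. Control Optim., 15, pp. 294–311.

[13] Gfrerer, H., (2006), Second-order optimality conditions for scalar and vector optimization problems in Banach spaces, SIAM J. Control Optim., 45, pp. 972–997.

[14] Gfrerer, H., (2007), Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case, SIAM J. Optim., 18, pp. 589–612.

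[15] Gfrerer, H., (2014), On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs, Set-Valued Var. Anal., 22, pp. 79–115.

[16] Hoffman, A.J., (1952), On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand., 49, pp. 263–265.

[17] Ioffe, A.D., (1979), Necessary and sufficient conditions for a local minimum 3: Second order conditions and augmented duality, SIAM J. Control Optim., 17, pp. 266–288.

[18] Izmailov, A.F. and Solodov, M.V., (2001), Optimality conditions for irregular inequality-constrained problems, SIAM J. Control Optim., 40, pp. 1280–1295.

[19] Ledzewicz, U. and Schättler, H., (1999), High-order approximations and generalized necessary conditions for optimality, SIAM J. Control Optim., 37, pp. 33–53.

[20] Levitin, E.S., Milyutin, A.A. and Osmolovskii, N.P., (1978), Conditions of higher order for a local minimum in problems with constraints, Russian Math. Surveys, 33, pp. 97–168.

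[21] Tret'yakov, A.A. and Marsden, J.E., (2003), Factor-analysis of nonlinear mappings: p-regularity theory, Commun. Pure Appl. Anal., 2, pp. 425–445.
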